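# Edge Noise Removes the Grid Bias of the Planar Watershed

Claude

*Autonomous unpublished manuscript*

**Abstract** Raising the weights of a graph to a large power reduces several clustering methods to a maximum spanning tree (MST) or a watershed. This article determines what these compute on a fine, noisy image. The graph is the planar 4-adjacency grid of pixel size $h$. Each edge weight is a $C^2$ function plus independent, identically distributed noise of amplitude $\sigma$. The noise has no atoms, and has a continuous positive density near its median. Without noise, the tree follows the grid axes and the watershed is in general wrong at every resolution. We prove that if
$$h\ll\sigma\ll h^{-2}\pi_4(1/h),$$
where $\pi_4$ is the four-arm probability of critical percolation, then the tree follows the Euclidean gradient lines, and the watershed from markers converges to the catchment basins of the noise-free function. This range contains every constant noise level. The upper condition is necessary, and the lower one cannot be dropped. The main step transfers the rotation invariance of critical percolation on the square grid to near-critical optimal paths.

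**Keywords** Watershed, MST-based clustering, Power watershed, Near-critical percolation, Rotation invariance, Image segmentation.

## 1 Introduction

Maximum spanning trees are among the fastest tools for segmentation. Forests rooted in markers are watershed cuts [5, 6]. When the weights are distinct, they are also the limit of the random walker as the weights are raised to a large power [4]. Challa, Danda, Daya Sagar and Najman [3] took the same limit in spectral clustering. Their algorithm uses the MST inside clusters and a spectral step at the borders, because MST-based clustering is regarded as arbitrary there and as sensitive to noise.

This raises a basic question: where does the tree put the borders? For a smooth function the intended answer is the topographic watershed, which groups points by the destination of their gradient lines [16]. A digital watershed sees only a few directions, a known source of error [15], and refining the grid does not add directions. Consistency results for hill climbing, such as [2], use Euclidean neighbourhoods and a known or smoothed function. In a noisy image the difference of signal between adjacent pixels is far smaller than the noise, so one step of the tree says almost nothing about the gradient.

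The level sets of such an image form a gradient percolation, whose fronts were studied by Nolin [17]. For pure noise on the triangular lattice, Garban, Pete and Schramm constructed rotation-invariant scaling limits of near-critical percolation and of the spanning tree [8, 9, 10]. A recent preprint [19] transfers near-critical crossing laws to Voronoi percolation. On the square grid, rotation invariance at the critical point is due to Duminil-Copin, Kozlowski, Krachun, Manolescu and Oulamara [7]. To our knowledge, the limit of the watershed on a pixel grid with both signal and noise has not been determined.

The contributions of this article are the following.

1. With independent noise on the edges, in the range stated above, the MST follows Euclidean gradient lines and the watershed is consistent (theorem 1). No smoothing is applied.
2. Near-critical optimal paths on the square grid have a law that is asymptotically independent of the orientation of the grid (theorem 2). The proof needs neither conformal invariance nor the existence of a scaling limit.
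3. Consistency fails above this range, and it fails for bounded noise smaller than a small multiple of $h$ (theorem 3).

Section 2 gives the model and the results we quote. Section 3 states the limit theorem and reduces it to a single scale. Section 4 treats that scale, and section 5 examines the range of noise levels. Proofs are collected in the appendix.

**Gist of the article:** Threshold the weights at some value. Near the corresponding level line of the signal, about half the edges survive, so the picture is one of critical percolation. The tree makes its choices in this zone, at a scale much larger than a pixel and much smaller than the image. Only a few edges matter for each choice. We show that these edges can be replaced by small discs without much change in the law of the outcome. With discs, the outcome depends only on large critical crossings, which do not feel the grid. A branch therefore turns left and right of the gradient equally, and its deviations average out.

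## 2 Background

### 2.1 Maximum spanning forests and noisy images

Let $\Omega=(0,1)^2$ and $f\in C^2(\overline\Omega)$. The pixels are the points of $h\mathbb Z^2\cap\Omega$, with 4-adjacency. An edge $e$ with midpoint $c_e$ has weight
$$W(e)=f(c_e)+\sigma\zeta_e. \tag{1}$$
The $\zeta_e$ are independent and identically distributed. Their law has no atoms and has a continuous positive density near its median. We normalize the median to $0$ and the density there to $1$. Weights are similarities, so the basins surround maxima.

The *markers* $M_1,\dots,M_k$ are disjoint closed discs in $\Omega$. The *watershed* is the maximum spanning forest rooted in the marker pixels, and each pixel takes the label of its root. The *basin* $A_i$ consists of the points whose ascending gradient line reaches the interior of $M_i$ without leaving $\Omega$ or touching another marker. Basins are open and disjoint.

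We use three standard facts.

- **(T1)** The MST path between two vertices maximizes the smallest weight among all paths between them. The same holds for the forest path from a pixel to the union of the markers.
- **(T2)** The edges of an MST that lie in a subgraph belong to the maximum spanning forest of that subgraph.
- **(T3)** Prim's algorithm grows a set from a vertex by adding the heaviest edge that leaves it. Its edges belong to the MST. Until it meets a marker, they also belong to the watershed forest.

### 2.2 Percolation estimates

Consider bond percolation on a square grid of mesh $\delta=1/L$, with $p=1/2$ unless stated otherwise. Let $\Lambda_r$ be a grid-aligned square of half-side $r$. A *crossing cluster* of the annulus $\Lambda_b\setminus\Lambda_a$ is an open cluster of the annulus that meets both boundaries. Let $\pi(a,b)$ be the probability that there are at least two, with $\pi(a,b)=1$ if $b<2a$. Put
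$$\pi_4(N)=\pi(\delta,N\delta),\qquad \varepsilon_L=\frac1{L^2\pi_4(L)}.$$
Besides the Harris and BK inequalities [11], we use the following classical estimates [11, 12, 13, 18].

- **(P1)** A rectangle of bounded aspect ratio has an open crossing, and likewise a dual crossing, with probability at least $c$. An annulus has an open crossing with probability at most $C(a/b)^c$.
- **(P2)** For $\delta\le a\le b\le b'$ we have $\pi(a,b)\pi(b,b')\asymp\pi(a,b')$ and $\pi(a,b)\ge c(a/b)^{2-c}$. A central disc of radius $a\le1/10$ is pivotal for crossing a unit square with probability $\asymp\pi(a,1)$. For a central edge this probability is $\asymp\pi(\delta,1)$.
- **(P3)** Three crossing clusters occur with probability at most $C(a/b)^c\pi(a,b)$. Four disjoint open crossings, separated in pairs by two dual crossings, occur with probability at most $C(a/b)^{2+c}$.
- **(P4)** Fix a constant $C_0$. If $|p-1/2|\le C_0\varepsilon_L$, the lower bounds in (P1) hold up to size $C_0$. If $p\ge1/2+\varepsilon_L/C_0$, a dual path runs from a given unit square to distance $r$ with probability at most $Ce^{-cr}$. The same bound holds for open paths when $p\le 1/2-\varepsilon_L/C_0$.

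We also use the perturbation formula for Poisson processes [14, chapter 19]. If $\mathcal D$ has finite intensity $(1-\theta)\mu_0+\theta\mu_1$ and $F$ is bounded, then
$$\frac{d}{d\theta}\mathbb E F(\mathcal D)=\int\mathbb E\,[F(\mathcal D\cup\{a\})-F(\mathcal D)]\,(\mu_1-\mu_0)(da). \tag{2}$$

### 2.3 Rotation invariance at the critical point

A *quad* is a topological rectangle with two opposite sides marked. The main theorem of [7], with cluster weight $q=1$, gives the following.

- **(P5)** In a fixed disc, critical percolations on a grid of mesh $\delta$ and on a rotated copy can be coupled so that their Schramm–Smirnov distance tends to $0$ in probability as $\delta\to0$, uniformly in the angle.

We need one consequence, which follows from the definition of that distance [20]. Fix a quad and a second one that is slightly shorter and wider. With probability tending to one, if either configuration crosses the first quad, then the other crosses the second.

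## 3 Limit of the watershed

**Theorem 1** *In the model (1), let $h\to0$ and suppose that*
$$\sigma/h\to\infty,\qquad \frac{\sigma}{h^{-2}\pi_4(1/h)}\to0. \tag{3}$$
*Then each of the following holds with probability tending to one.*

*(a) Given a compact arc $\Gamma\subset\Omega$ of a gradient line without critical points, and $\eta>0$, the MST contains a path within distance $\eta$ of $\Gamma$ from the pixel nearest its lower end to a pixel within $\eta$ of its upper end.*

*(b) Given a compact subset of a basin $A_i$, the watershed assigns the label $i$ to every pixel in it.*

By (P2), $h^{-2}\pi_4(1/h)\ge ch^{-c}$, so (3) holds for every constant $\sigma>0$. If the basins cover $\Omega$ up to a null set, part (b) shows that the proportion of wrong labels tends to zero in probability.

### 3.1 The local model

Let $L$ be the least integer with $L^3\pi_4(L)\ge\sigma/h$, and put $\xi=hL$. By (P2) and (3),
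$$L\to\infty,\qquad \xi\to0,\qquad \xi/\sigma\asymp\varepsilon_L.$$
Near a point $x_0$ with $\nabla f(x_0)\neq0$, take $\xi$ as the unit of length, so that the mesh is $\delta=1/L$. Use orthonormal coordinates $(x,y)$ centred at $x_0$, with the *height* $y$ along $\nabla f(x_0)$. The tree is unchanged if we replace each weight by its *level*
$$\tau(e)=\frac{W(e)-f(x_0)}{\xi|\nabla f(x_0)|}=y(c_e)+\psi(e)+\frac{\zeta_e}{\varepsilon}. \tag{4}$$
Here $\varepsilon=\xi|\nabla f(x_0)|/\sigma$, and $|\psi|\le C\xi r^2$ within distance $r$ of the origin.

**Definition 1 (Admissible rectangle)** Fix $C_0$, a large $L$, and $\iota\le1/2$. A rectangle with sides parallel to the $(x,y)$ axes is *admissible* if its levels are given by the last expression in (4), with $\psi$ deterministic, $|\psi|\le\iota$ and $1/C_0\le\varepsilon/\varepsilon_L\le C_0$. The grid may have any position and orientation. A *neutral collar* is a band of width at most $2$ along the boundary, in which the levels are replaced by $\pm\infty$ according to fair coins.

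Subrectangles of admissible rectangles are admissible. Write $\mathcal T(R)$ for the maximum spanning forest of $R$, with ties broken in a fixed order. We omit roundings to the grid. The *width* of a path is its extent in $x$. Given a large $H$, put
$$\ell=\lceil\log^4H\rceil,\qquad w=H^{2/3}.$$
An event holds *with overwhelming probability* if it fails with probability $O(H^{-A})$ for every $A$, uniformly in $L$ and $\iota$.

**Lemma 1** *Let $R$ be admissible, with or without a neutral collar, with sides between $H/2$ and $2H^6$ and heights $[0,Y]$. With overwhelming probability:*

*(a) A path of $\mathcal T(R)$ with both ends at height at least $y$ stays above $y-4\ell$.*

*(b) A path of $\mathcal T(R)$ with heights in $[y_0,y_1]$, where $y_1\le Y-5\ell$, has width at most $C\ell^2(y_1-y_0+1)$.*

*(c) Let two paths of $\mathcal T(R)$ start below height $\ell$ and stop on first reaching a height $y_1\in[Y/2,Y-5\ell]$. If the first starts at least $w$ to the left of the second, it ends at most $w$ to the right of the second.*

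*(d) Prim's algorithm in $R$, started above height $5\ell$, reaches height $Y-5\ell$ before height $1$.*

### 3.2 From one scale to the next

A rectangle of *scale* $H$ is a translate of $[-H^3,H^3]\times[0,H]$. Follow the path of $\mathcal T(R)$ from the middle of the bottom side towards the middle of the top side. Let $X$ be its displacement in $x$ on first reaching height $H-\sqrt H$. The *drift* at scale $H$ is
$$m(H)=\sup|\mathbb EX|/H,$$
where the supremum is over admissible rectangles of scale $H$ without a collar.

**Proposition 1** *In an admissible rectangle of scale $H^2$, with overwhelming probability, every tree path that starts in $[-H,H]\times[0,H]$ and stops on first reaching height $H^2-H$ ends at a point with*
$$|x|\le\big(m(H)+10H^{-1/3}\big)H^2.$$
*In particular, $m(H^2)\le m(H)+11H^{-1/3}$ for large $H$.*

These errors are summable along $H=K^{2^i}$. It therefore suffices to control the drift at one fixed scale.

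**Proposition 2** *For every sufficiently large perfect square $K$ there are $L_0$ and $\iota>0$ such that $m(K)\le6K^{-1/3}$ whenever $L\ge L_0$.*

If the grid were symmetric about the gradient, the drift would vanish by reflection. For a general direction there is no such symmetry, and the next section supplies an asymptotic one.

## 4 Isotropy of optimal paths

In this section $K$ is fixed, $\delta\to0$, and constants may depend on $K$. Let $Q=[-K^2,K^2]\times[0,K]$, and let $Q^\circ$ be the set of its points at distance at least $1$ from $\partial Q$. Let $s$ be uniform in $[0.1,0.2]$. The two *end zones* are the $s$-neighbourhoods of $[-\sqrt K,\sqrt K]\times\{0\}$ and of the top side. A configuration *crosses* if an open path joins the end zones inside the rectangle $Q$ enlarged by $s$.

We describe near-critical levels by a critical configuration $\omega$ together with independent defects. Put $T=2K$.

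**Definition 2 (Defects)** A *defect* has a position $z\in Q^\circ$, a mark $t\in[-T,T]\cup\{\pm\infty\}$ and a radius $\rho\ge0$. It covers the edges whose midpoints lie within $\rho$ of the edge midpoint nearest to $z$. Each defect is on or off. An edge is open if it is covered by a defect that is on, or if it is uncovered and open in $\omega$.

The *optimal set* $J$ is obtained as follows.

1. Switch off the defects with mark $-\infty$ and switch on all others. If there is no crossing, return $J=\emptyset$.
2. Go through the defects with finite marks in increasing order. Switch each one off unless this destroys the crossing.
3. Return the pairs $(z,t)$ of the defects with finite marks that are still on.

Let $q(\rho)$ be the probability that a defect of radius $\rho$ is pivotal for the crossing of the self-dual grid rectangle, of side about $1$, centred on its central edge. Put
$$\lambda(\rho)=\frac{2\varepsilon}{\delta^2}\,\frac{q(0)}{q(\rho)},\qquad \nu_y=dt|_{[-T,T]}+(T+y)\,\boldsymbol\delta_{+\infty}+(T-y)\,\boldsymbol\delta_{-\infty}, \tag{5}$$
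where $\boldsymbol\delta$ denotes a point mass and $1/C_0\le\varepsilon/\varepsilon_L\le C_0$. By (P2), $\lambda(\rho)\asymp1/\pi(\rho\vee\delta,1)$.

In the *model of radius $\rho$*, the defects form a Poisson process of intensity $\lambda(\rho)\,dz\,\nu_{y(z)}(dt)$. For $\rho=0$ they are single edges, and they reproduce the levels (4) in $[-T,T]$ to first order.

**Theorem 2** *Consider the model of radius $0$ on two grids with the same $\delta$ and $\varepsilon$, in arbitrary positions and orientations. The total variation distance between the two laws of $J$ tends to $0$ as $\delta\to0$, uniformly in these choices.*

The proof has four ingredients. Lemmas 2 and 3 are versions of the stability and coupling properties of Garban, Pete and Schramm [8, 9], which build on Kesten's separation of arms [12]. The idea of comparing pivotal edges with larger pivotal regions is also theirs. We prove the forms needed on the square grid.

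The first lemma says that defects do not make four arms much more likely. Let $\widetilde{\mathcal A}(a,b)$ be the event that some configuration, equal to $\omega$ on the uncovered edges, has two crossing clusters in $\Lambda_b\setminus\Lambda_a$.

**Lemma 2** *Let $u\ge\delta$. Suppose the defects are Poisson, with radii at most $2u$ and spatial intensity at most $C/\pi(u,1)$. Then $\mathbb P(\widetilde{\mathcal A}(a,b))\le C'\pi(a,b)$ for $10u\le a\le b\le1$, around any centre.*

The second says that four arms forget how they began. A *datum* at radius $m$ is a configuration in $\Lambda_m$ with two distinct marked clusters that reach $\partial\Lambda_m$. Complete it by critical percolation. It *survives* to $n$ if the marked clusters are still distinct in $\Lambda_n$ and both reach $\partial\Lambda_n$.

**Lemma 3** *Let $m/\delta$ be large. Suppose two data at radius $m$ each survive to $n$ with probability at least $(m/n)^3$. Given survival, their laws on $\Lambda_n\setminus\Lambda_{\sqrt{mn}}$ differ by at most $C(m/n)^c$ in total variation.*

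The third is the central step. It says that a defect acts through its pivotal probability $q(\rho)$ alone. For a function $F$ of $J$, let $\Delta_\rho F$ be the change caused by inserting a defect of radius $\rho$, with a given position and mark.

**Lemma 4** *Under the assumptions of lemma 2, if $u$ is small, $|F|\le1$ and $\rho\vee\delta,\ \rho'\vee\delta\in[u,2u]$, then*
$$|\lambda(\rho)\,\mathbb E\Delta_\rho F-\lambda(\rho')\,\mathbb E\Delta_{\rho'}F|\le Cu^c.$$

The error is summable over dyadic $u$, so edges can be grown into discs. The last lemma allows (P5) to be applied between the discs.

**Lemma 5** *Fix $\eta>0$ and a bounded region. Under the coupling (P5) in a larger disc, the following holds with probability tending to one. For each open path of either configuration in the region, with ends at least $\eta$ apart, the other configuration has an open path within distance $\eta$ of it whose ends are within $\eta$ of its ends.*

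## 5 Analysis of the noise level

The two conditions in (3) say that $\xi$ is much larger than a pixel and much smaller than the image. Both are needed.

**Theorem 3**

*(a) Suppose there are at least two markers, and $A_1$ contains a closed disc $D$ that meets no marker. If $\sigma\ge c\,h^{-2}\pi_4(1/h)$ for some $c>0$, then with probability bounded away from zero some pixel of $D$ receives the label $2$.*

*(b) Suppose the noise is bounded. Suppose that, near a point $x_0$ outside the markers, a gradient line has $A_1$ on one side and $A_2$ on the other, and that $\nabla f(x_0)$ is nonzero and parallel to neither an axis nor a diagonal of the grid. There is $c>0$ such that, if $0\le\sigma\le ch$, a fixed compact subset of $A_1\cup A_2$ contains a wrongly labelled pixel for all small $h$.*

Together with theorem 1, part (b) has a practical reading. The watershed of a clean, smooth image is biased by the grid. Adding independent edge noise of amplitude $\sqrt h$, for example, removes this bias in the limit. The cost is one pass over the edges, and the algorithm is unchanged.

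## 6 Conclusion

On the square grid with independent edge noise in the range (3), the maximum spanning forest converges to the Euclidean watershed. Thus the decisions that the tree makes near the borders are asymptotically correct, although each is made by noise at the pixel scale.

Three cases are not settled here. The first is $\sigma$ equal to a large constant multiple of $h$, where we expect a small residual bias. The second is noise attached to pixels, which makes adjacent edges dependent and for which we have no analogue of (P5). The third is dimension three, where the planar estimates are unavailable.

## 7 Appendix

### Proof of lemma 1

By (4), at threshold $t$ the edges above height $t+1$ are supercritical in the sense of (P4), and those below $t-1$ are subcritical, outside the collar.

Consider a subrectangle with short side $\ell$ and heights in $[y,y']$. Except with probability $H^Ce^{-c\sqrt\ell}$, it is crossed lengthwise by a path of levels at least $y-1$, and by a dual path across edges of levels at most $y'+1$. Indeed, a blocking path has diameter at least $\ell$. Either it has a piece of diameter $\sqrt\ell$ off the collar, and (P4) applies, or it stays within $\sqrt\ell+2$ of $\partial R$, and (P1) applies in $c\sqrt\ell$ disjoint boxes. We assume that these crossings exist in all such subrectangles whose sides have integer coordinates or lie on $\partial R$.

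**(a)** Suppose the path descends below $y-4\ell$. On its way down and on its way up, it meets the left-right crossing of a strip just below $y$, whose levels are at least $y-\ell-3$. In between it passes the dual crossing of a lower strip, through an edge of level at most $y-2\ell+2$. This contradicts (T1).

**(b)** Take $y_0,y_1$ to be integers and divide the band of heights $[y_0,y_1+2\ell]$ into columns of width $\ell$. For an integer $t\in[y_0-1,y_1]$, a *$t$-barrier* in a column has two parts:

- a path of levels at least $t+1$, at heights at least $t+2$, that reaches the top of the band;
- a dual path across edges of levels below $t$, from the bottom of the band to a face adjacent to the first part.

Each column away from the lateral collar contains a $t$-barrier with probability at least $c$. To see this, take a central $6\times1$ box at heights $[t+2,t+3]$. With probability at least $c$ it has a left-right crossing at threshold $t+1$, and a path descends from the top of the band through its middle third. This follows from (P4) and the Harris inequality, using rectangles of sizes $1,2,4,\dots,\ell$ and then one long rectangle. The highest crossing of the box, and its connection to the top, are determined by the edges on and above it. The edges below it are independent of these, and the same construction gives the dual part with probability at least $c$.

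Columns are independent. So, with overwhelming probability, any $\ell$ consecutive columns contain a $t$-barrier, for all $y_0,y_1,t$. The upper parts of the $t$-barriers are joined to one another at threshold $t+1$ by a left-right crossing.

Now take a tree path as in (b). The vertical crossings of the columns are joined to one another at threshold $y_0-1$. By (T1), the path has levels at least $y_0-1$ between its first and last visits to them. Its two remaining ends have width at most $2\ell$.

Next, a subpath with levels at least $t$ can pass a $t$-barrier only by meeting its upper part. After discarding two ends of width at most $2\ell^2$, it has levels at least $t+1$, again by (T1). Repeat this up to $t=y_1$. At that point the upper parts lie above the path, so what remains has width at most $2\ell^2$. Adding the widths proves (b).

**(c)** By (a) and (b), each path moves by $O(\ell^3)$ before it leaves height $2\ell$ for the last time. If their ends are in reversed order and more than $w$ apart, the paths meet, by planarity. The tree path between their ends then lies in their union. By (a) it stays above $y_1-4\ell$, and by (b) its width is $O(\ell^3)<w$. This is a contradiction.

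**(d)** To descend, Prim's algorithm must meet the left-right crossing at heights $[3\ell,4\ell]$. A vertical crossing joins this to the top at threshold $3\ell-1$. From then until it reaches the top, the algorithm accepts only levels at least $3\ell-1$. It therefore cannot pass the dual crossing at heights $[2,2+\ell]$. ∎

### Proof of proposition 1

Put $u_1=H\ell^3$. For $1\le j\le H-2$, let $R_j$ be the rectangle of scale $H$ whose bottom side is centred at $(u_j,jH)$. Let $X_j$ be its displacement, let $\overline X_j$ be $X_j$ truncated to $[-H\ell^3,H\ell^3]$, and put
$$u_{j+1}=u_j+\overline X_j+3w.$$
The variable $u_j$ depends only on edges below height $jH$. Given these edges, $R_j$ is admissible. So lemma 1 holds in every $R_j$ and in the large rectangle with overwhelming probability, and then $X_j=\overline X_j$. The conditional mean of $\overline X_j$ is at most $m(H)H+1$. Azuma's inequality gives, with overwhelming probability,
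$$u_{H-1}\le m(H)H^2+3wH+H^{3/2}\ell^4 .$$

Consider a path as in the statement. Let $b_j$ be its first point at height $(j+1)H-\sqrt H$, and let $a_j$ be its last earlier point at height $jH$. We claim that $x(a_j)\le u_j-w$. For $j=1$ this follows from lemma 1(b).

The whole path has width $O(\ell^2H^2)$, and $|u_j|=O(\ell^3H^2)$. Hence the piece from $a_j$ to $b_j$ lies in $R_j$, and it belongs to $\mathcal T(R_j)$ by (T2). Lemma 1(c) gives $x(b_j)\le u_j+X_j+w$. By lemma 1(a), the piece from $b_j$ to $a_{j+1}$ lies in a band of height $O(\sqrt H)$. By lemma 1(b) its width is less than $w$. This proves the claim for $j+1$.

The same argument bounds the final abscissa by $u_{H-1}$. The lower bound is symmetric. Since $|X|\le H^6$ at scale $H^2$, the bound on $m(H^2)$ follows. ∎

### Proof of lemma 2

Write $\tilde\pi(a,b)$ for the supremum of the probability over all centres, and $\lambda=C/\pi(u,1)$. We may assume $b>200a$. Choose a witnessing configuration that differs from $\omega$ in as few edges as possible. Each changed edge is then pivotal for the existence of two crossing clusters.

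A pivotal edge is surrounded by two crossing clusters in every square about it that lies in the annulus. Otherwise, with the edge closed, either its ends are joined inside that square, or one of them has a cluster confined to the square. In both cases switching the edge does not change the number of crossing clusters.

If no edge of $\Lambda_{b/2}\setminus\Lambda_{40a}$ is changed, then $\omega$ has two crossing clusters there. This has probability at most $C_1\pi(a,b)$. Otherwise, let the outermost changed edge in that annulus be at sup-distance in $(k,2k]$ from the centre, with $k=40a\cdot2^i$. Three events then occur:

- $\widetilde{\mathcal A}(a,k/2)$ holds;
- some defect near $\Lambda_{2k}\setminus\Lambda_k$ is the centre of an event $\widetilde{\mathcal A}(10u,k/8)$;
- $\omega$ has two crossing clusters in $\Lambda_{b/2}\setminus\Lambda_{3k}$, if this annulus is nonempty.

They depend on disjoint regions. The Mecke formula [14] gives
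$$\tilde\pi(a,b)\le C_1\pi(a,b)+C\sum_k\tilde\pi(a,k/2)\,\lambda k^2\,\tilde\pi(10u,k/8)\,\pi(3k,b/2).$$
By (P2),
$$\lambda k^2\pi(u,k)\le Ck^2/\pi(k,1)\le Ck^c. \tag{6}$$
Take $C_1$ large enough to cover the case $b\le200a$. If $\tilde\pi\le2C_1\pi$ for outer radii at most $b/2$, the sum is at most $CC_1^2b^c\pi(a,b)$. The induction therefore closes for $b$ up to a small constant $b_0$. For $b_0<b\le1$, use monotonicity in $b$ and (P2). ∎

### Proof of lemma 3

*Step 1: gluing.* An *outer datum* at radius $64k$ is a configuration on an annulus with inner boundary $\partial\Lambda_{64k}$, together with two distinct marked clusters that touch this boundary. Its inward survival is defined as before. Fix $\kappa>0$. Call a datum at radius $k$ *good* if it survives to $4k$ with probability at least $\kappa$. Call an outer datum good if it survives to $16k$ with probability at least $\kappa$.

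We claim that two good data are *glued* with probability at least $c(\kappa)$. This means that the edges between them join the marked clusters in two inner-outer pairs, and that the pairs remain distinct.

Reveal the marked clusters $O_1,O_2$ within $\Lambda_{2k}$, together with their closed boundary edges there. Likewise reveal the outer clusters $O_1',O_2'$ down to $\partial\Lambda_{32k}$. With probability at least $\kappa^2/4$, both conditional survival probabilities are still at least $\kappa/2$. Condition on such an outcome. Call all other edges *free*. They are independent, and they are fair coins except for those fixed by the data.

By planarity, the vertices of $O_1$ and $O_2$ on $\partial\Lambda_{2k}$ span disjoint arcs $I_1,I_2$. Let $\gamma_i\subset O_i$ be a path between the ends of $I_i$. Define $I_i'$ and $\gamma_i'$ in the same way.

On survival, a free open path leads from $O_i$ to $\partial\Lambda_{4k}$ without returning to $O_1\cup O_2$. By (P1), the probability that a free open path runs from within $\beta k$ of an end of $I_1$ or $I_2$ to distance $k/2$ is at most $C\beta^c$. Choose $\beta$ to make this at most $\kappa/4$. With probability at least $\kappa/4$, then, $O_i$ has such an arm that stays $\beta k$ away from the four ends. The same holds for $O_i'$. In particular, all the arcs have length at least $\beta k$.

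Join the ends of $I_i$ to those of $I_i'$ by curves, called *sides*, that are radial near their ends and linear in polar coordinates in between. They bound two disjoint corridors of width at least $c\beta k$. Let $U_i$ be the region bounded by $\gamma_i$, $\gamma_i'$ and two sides that contains corridor $i$. It does not meet the other two revealed clusters. Let $\beta'$ be a small multiple of $\beta$, and let $Z_i$ be the set of free edges in $U_i$ at distance at least $\beta'k$ from all four sides.

Stop the arm of $O_i$ at $\partial\Lambda_{(2+\beta')k}$. It can cross neither $\gamma_i$ nor a side, so it lies in $Z_i$. The same is true of the outer arm. Add open paths across the corridor in the two thin shells crossed by these arms, and an open path along the corridor. By (P1) and the Harris inequality, $O_i$ is joined to $O_i'$ within $Z_i$ with probability at least $c(\kappa)$.

Now regard $Z_1\cup Z_2$ as closed and impose three conditions on the remaining free edges.

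1. $O_1$ and $O_2$ are not joined in $\Lambda_{4k}$, and $O_1'$ and $O_2'$ are not joined outside $\Lambda_{16k}$.
2. No open path crosses $\Lambda_{4k}\setminus\Lambda_{3k}$ or $\Lambda_{20k}\setminus\Lambda_{16k}$.
3. No free open path runs from within $2\delta$ of a side to distance $\beta'k/2$ from it.

These events are decreasing. The first has probability at least $\kappa^2/4$, and the others have probability at least $c(\kappa)$, by dual circuits. Their intersection has probability at least $c(\kappa)$ and is independent of the edges in $Z_1\cup Z_2$.

On this intersection, consider a free open path between two revealed clusters, with no inner vertex in any of them. If it uses an edge of $Z_i$, condition 3 keeps it in $U_i$, so it joins $O_i$ to $O_i'$. If it uses no edge of $Z_1\cup Z_2$, conditions 1 and 2 exclude it. This proves the claim.

*Step 2: a common part of the conditional laws.* Let $D$ be a large constant and $A=\Lambda_{Dk}\setminus\Lambda_{64k}$. Suppose that a configuration $\alpha$ on $A$ has exactly two crossing clusters, and mark them. Let $g(\alpha)$ be the probability that they extend to $\partial\Lambda_n$ and remain distinct in $\Lambda_n\setminus\Lambda_{64k}$.

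Every passage across $A$ uses one of these two clusters. Given $\alpha$, survival of a datum from $k$ to $n$ is therefore the intersection of two independent events: gluing to $\alpha$, and this extension. In particular, the conditional law outside $\Lambda_{Dk}$ depends on $\alpha$ alone.

Let $\mathcal N$ be the set of such $\alpha$ that are good outer data. Consider the event of two crossing clusters in $\Lambda_n\setminus\Lambda_k$. By (P2) and (P3), its part with three crossing clusters in $A$ has probability at most $CD^{-c}\pi(k,n)$. Its part with exactly two and $\alpha\notin\mathcal N$ has probability at most $\kappa\pi(64k,n)\le C\kappa\pi(k,n)$. Fix $D$ large and let $\kappa$ be small. Then
$$\sum_{\alpha\in\mathcal N}\mathbb P(\alpha)g(\alpha)\ge\tfrac12\pi(k,n).$$
Any datum at radius $k$ survives to $n$ with probability at most $\pi(k,n)$. So for a good datum and $\alpha\in\mathcal N$, step 1 gives
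$$\mathbb P(\alpha\mid\text{survival})\ge c(\kappa)\,\mathbb P(\alpha)g(\alpha)/\pi(k,n).$$
The right side does not depend on the datum, and its total mass is at least $c(\kappa)/2$.

*Step 3: coupling.* Reveal the two conditioned configurations at the radii $mD^j$, for $0\le j\le N$, where $N$ is maximal with $mD^N\le\sqrt{mn}$. Whenever both current data are good, step 2 lets us couple them, with probability at least $c(\kappa)/2$, so that they agree outside the next radius.

Without conditioning, a datum that is not good survives the next step with probability less than $\kappa$. Given survival, the probability of meeting at least $N/4$ such data is therefore at most
$$2^N\kappa^{N/4}(n/m)^3\le2^N\kappa^{N/4}D^{6(N+1)}.$$
For small $\kappa$ this is at most $C2^{-N}$. The coupling fails with probability at most $C2^{-N}+(1-c(\kappa)/2)^{N/2}$, which proves the lemma. ∎

### Proof of lemma 4

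Centre all squares at the inserted defect, and call its edge set $B$. Put $m=u^{3/4}$ and $n=u^{1/4}$. An error is *negligible* if it is $O(u^c\pi(u,1))$.

*Step 1: nearby defects.* Call a defect *important* if its edge set is pivotal for the crossing in some configuration that equals $\omega$ on the uncovered edges. Deleting an unimportant defect does not change $J$, and deleting defects never makes another one important. An important defect is the centre of an event $\widetilde{\mathcal A}(10u,1/4)$.

Delete all other defects with positions in $\Lambda_{2n}$. This changes $\Delta_\rho F$ only if the inserted defect and a deleted one are both important. Suppose their sup-distance is in $(k,2k]$, with $k\ge100u$. Then $\widetilde{\mathcal A}(10u,k/4)$ holds around each of them, and $\widetilde{\mathcal A}(4k,1/4)$ holds around both. By lemma 2 and (6), this has probability at most
$$C\lambda k^2\pi(u,k)^2\pi(k,1)\le Ck^c\pi(u,1).$$
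Distances below $100u$ contribute at most $C\lambda u^2\pi(u,1)$. The sum over dyadic $k\le2n$ is negligible. We may thus assume that no other defect meets $\Lambda_n$.

*Step 2: reduction to one bit.* Let $A=\Lambda_n\setminus\Lambda_{\sqrt{mn}}$. If $A$ has fewer than two crossing clusters, the insertion has no effect. By (P2), (P3) and lemma 2, the following two cases contribute a negligible amount:

- $A$ has three crossing clusters;
- with $B$ closed, three clusters of $\Lambda_m$ join $B$ to $\partial\Lambda_m$.

If $A$ has exactly two crossing clusters, its interior affects the crossing through one bit, namely whether they are joined in $\Lambda_n$. This holds for all states of the other defects.

For $b\in\{0,1\}$, let $G_b$ be the value of $F$ when this bit is controlled by the inserted defect, minus its value when the bit is fixed at $b$. Put $G_b=0$ if $A$ does not have exactly two crossing clusters. The function $G_b$ depends neither on $\rho$ nor on the edges of $\Lambda_{\sqrt{mn}}$. It vanishes outside $\widetilde{\mathcal A}(n,1/4)$, so
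$$\mathbb E\big[\,|G_b|\ \big|\ \omega|_{\Lambda_n}\big]\le C\pi(n,1). \tag{7}$$

Outside the two negligible cases, $B$ controls the bit precisely when the following holds. With $B$ closed, exactly two clusters of $\Lambda_m$ join $B$ to $\partial\Lambda_m$, and this datum survives to $n$.

Before the insertion, the bit equals $1$ if and only if these two clusters are joined in $\omega|_{\Lambda_m}$, because every other cluster touching $B$ is confined to $\Lambda_m$. Let $E_b(\rho)$ be the event that the datum exists, survives, and has bit $b$. Up to a negligible error,
$$\mathbb E\Delta_\rho F=\sum_b\mathbb E[G_b\mathbf 1_{E_b(\rho)}].$$

*Step 3: factorization.* Condition on $\omega|_{\Lambda_m}$. Data with survival probability below $(m/n)^3$ contribute a negligible amount, by (7) and the bound $\pi(m,n)\ge c(m/n)^2$. For all other data, lemma 3 shows that the law of $\omega|_A$ given survival is within $Cu^c$ of one fixed law. Let $\Psi$ denote expectation when $\omega|_A$ has that law and everything outside $\Lambda_n$ has its original law. Then
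$$\mathbb E[G_b\mathbf 1_{E_b(\rho)}]=\mathbb P(E_b(\rho))\,\Psi(G_b)+O(u^c\pi(u,1)). \tag{8}$$
The same $\Psi$ serves for $\rho$ and $\rho'$.

Apply the same argument to the self-dual rectangle that defines $q(\rho)$. Let $G_*$ be the indicator that $A$ has exactly two crossing clusters and that the bit is pivotal for this rectangle. Duality followed by a quarter turn preserves $B$ and exchanges crossing with non-crossing. So the event that $B$ is pivotal splits equally between these two outcomes. For both values of $b$,
$$q(\rho)/2=\mathbb P(E_b(\rho))\,\Psi(G_*)+O(u^c\pi(u,1)). \tag{9}$$
Since $q(\rho)\asymp\pi(u,1)$ and $\mathbb P(E_b(\rho))\le C\pi(u,n)$, we get $\Psi(G_*)\ge c\pi(n,1)$. Equations (7)–(9) now give
$$\frac{\mathbb E\Delta_\rho F}{q(\rho)}=\frac{\Psi(G_0)+\Psi(G_1)}{2\Psi(G_*)}+O(u^c).$$
The main term is the same for $\rho'$. Finally, $\lambda(\rho)q(\rho)$ is bounded and independent of $\rho$. ∎

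### Proof of lemma 5

The difficulty is that a path which nearly touches itself need not lie in any fixed quad. We first remove such near contacts. Put $a=\eta/100$.

By (P1) and the BK inequality, the number of disjoint open crossings of a fixed annulus is tight (compare [1]). Hence there is $N$ such that, with probability as close to one as desired, every simple open path in the region consists of at most $N$ pieces of diameter at most $a/10$. Put $a'=a/(20N)$. By (P3) and a union bound, we can choose $a''\ll a'$ so that, with similar probability, no annulus of radii $2a''$ and $a'/2$ near the region has the six crossings described there.

Take a simple open path $\gamma$. Suppose two of its vertices $v,v'$, in this order, are within $a''$ of each other, and the subpath between them has diameter greater than $a$.

- If the part before $v$ stays within $a'$ of $v$, delete everything before $v'$. Treat the other end symmetrically.
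- Otherwise, four disjoint open arms leave the neighbourhood of $v$. Since the six crossings are absent, $v$ and $v'$ are joined within distance $a'$ of $v$. Use this shortcut and erase loops.

Each operation lowers the number of pieces. So the process stops after at most $N$ operations, with the path within $a$ of the original one and its ends moved by less than $a$. Now any two vertices within $a''$ of each other bound a subpath of diameter at most $a$.

Let $P$ be the Jordan domain enclosed by the outer boundary of a polygonal neighbourhood of $\gamma$, drawn on a fixed grid of mesh $a''/100$ within distance $a''/4$ of $\gamma$. The property just obtained lets us deform $\partial P$ into a closed curve lying on $\gamma$, moving no point by more than $2a$. A closed curve on an arc has winding number zero. Hence every point of $P$ is within $2a$ of $\partial P$, and so within $3a$ of $\gamma$.

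Take squares of half-side about $5a$ around the two ends of $\gamma$, on the same fixed grid. The boundary of each contains a crosscut of $P$ that separates the ends. The region between these two crosscuts is a quad crossed by $\gamma$. It belongs to a finite family that does not depend on $\delta$. Applying (P5) to this family proves the lemma. ∎

### Proof of theor 2

Apply (2) to the interpolation between models of radii $\rho$ and $\rho'$ as in lemma 4. The interpolating models satisfy the assumptions of lemma 2, and $dz\,\nu_y(dt)$ has bounded total mass. So the two laws of $J$ differ by at most $Cu^c$ in total variation.

Pass through the radii $0,\delta,2\delta,\dots,u$, where $u$ is within a factor two of a small fixed number. Then pass to the mixed model with intensity
$$\lambda(\rho)\,dz\,\nu_{y(z)}(dt)\,d\rho/u,\qquad\rho\in[u,2u].$$
The total error is at most $Cu^c$. This intensity is the same for both grids, so we use the same defects and the same $s$. The expected number of defects stays bounded as $\delta\to0$. Couple the critical configurations as in lemma 5. A translation of a grid reduces to one of size $O(\delta)$ and does not affect that lemma.

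Condition on the number $N$ of defects, their positions and their marks, and fix their on/off states. Let $\chi(r)$ be the crossing indicator on the first grid when $s$ and the radii of the on defects are increased by $r$, and the radii of the off defects are decreased by $r$. Define $\chi'$ likewise on the second grid. Both are nondecreasing in $r$.

A crossing consists of paths of $\omega$ that avoid all defects and join on defects or end zones. Lemma 5 transfers the paths whose ends are at least $\eta$ apart. For the remaining ones, the enlarged discs overlap. With probability tending to one, therefore,
$$\chi(-3\eta)\le\chi'(0)\le\chi(3\eta).$$

The radii have a monotone density bounded by $C/u$, and $s$ is uniform. Shifting all these variables by $O(\eta)$ changes their joint law by at most $C(N+1)\eta/u$. Hence
$$\mathbb P\big(\chi(-3\eta)\ne\chi(3\eta)\big)=\mathbb E\chi(3\eta)-\mathbb E\chi(-3\eta)\le C(N+1)\eta/u.$$
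Take a union bound over the $2^N$ states. When all the crossing indicators agree, so do the optimal sets. Let $\delta\to0$, then $\eta\to0$, and finally $u\to0$. ∎

### Proof of proposition 2

Take $H=K$ in the definitions of $\ell$ and $w$. Let $F(J)$ be the abscissa, relative to the axis of $Q$, of the point of $J$ whose height is nearest to $K-2\sqrt K$, with $F(\emptyset)=0$. Reflection in that axis preserves the intensity (5), reflects the grid and changes the sign of $F$. By theorem 2, $\mathbb EF\to0$ in the model of radius $0$.

*Matching the levels.* Let $R$ be admissible of scale $K$, and place $Q$ in it with its axis at $x=-3w$. Keep the levels in $Q^\circ$, and give the enlarged rectangle a neutral collar outside $Q^\circ$. To define $J$, replace levels beyond $\pm T$ by $\pm\infty$.

These truncated levels can be generated exactly by defects of radius $0$. Give each edge the largest mark of its defects, or $\pm\infty$ according to $\omega$ if it has none. The required mark intensity $\mu_e$ has total mass $4T\varepsilon$ and satisfies
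$$e^{-\mu_e([t,\infty])}=\mathbb P(\tau(e)<t)+\tfrac12e^{-4T\varepsilon},\qquad|t|\le T.$$
By (4) and the continuity of the noise density, $\mu_e$ is a positive measure within $\varepsilon(O(\iota)+o(1))$ of $\varepsilon\nu_{y(c_e)}$ in total variation. The positions nearest to a given edge have area $\delta^2/2$. So the whole intensity differs from that of the model of radius $0$ by a measure of mass $\lambda(0)(O(\iota)+o(1))$.

By lemma 2, one insertion matters with probability at most $C\pi(\delta,1)\asymp1/\lambda(0)$. Formula (2) now gives $|\mathbb EF|\le1$ for the actual levels, once $\iota$ is small and $L$ is large.

*Identifying $J$.* Contract each end zone to a vertex, and let $\gamma$ be the MST path between them. Its edges belong to the MST of the enlarged rectangle. With overwhelming probability, lemma 1 and the crossings in its proof hold in this rectangle, in $R$ and in $Q^\circ$. In particular, $\gamma$ has all its levels above $-T$.

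The procedure defining $J$ retains exactly the edges of $\gamma$ with levels in $[-T,T]$. An edge off $\gamma$ is discarded because $\gamma$ remains. An edge on $\gamma$ is retained because no heavier edge, and no other edge of $\gamma$, crosses its tree cut.

Within $\ell+1$ of height $K-2\sqrt K$, the path $\gamma$ passes a dual crossing through an edge of level at most $K+1$. So $J$ has a point there. By lemma 1(a) and (b), $\gamma$ first reaches height $K-\sqrt K$ at an abscissa within $w$ of $F-3w$.

*Comparing the paths.* Stop $\gamma$, and the path defining $X$, at height $K-\sqrt K$. They last leave height $2$ at abscissae $-3w+O(\sqrt K)$ and $O(\ell^3)$ respectively. From there on they lie in $Q^\circ$, by lemma 1(b), and hence in $\mathcal T(Q^\circ)$. Lemma 1(c) gives $X\ge F-5w$.

Since $|X|,|F|\le K^3$, it follows that $\mathbb EX\ge-6w$. Placing the axis at $x=3w$ gives $\mathbb EX\le6w$. ∎

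### Proof of theorem 1

Let $\mathcal U\subset\Omega$ be compact and free of critical points. Choose $C_0$ for a neighbourhood of $\mathcal U$, and fix a large perfect square $K$. Propositions 1 and 2 give
$$m(K^{2^i})\le CK^{-1/3}\qquad\text{for all }i,$$
once $L$ is large and $\iota$ is small.

For small $h$, choose $H=K^{2^i}$ between $\xi^{-1/50}$ and $\xi^{-1/25}$. A rectangle of scale $H^2$ near $\mathcal U$, oriented by the gradient at its origin, has $|\psi|\le C\xi H^{12}\to0$. It is therefore admissible.

Place such rectangles with origins on a grid of spacing $\xi$. There are $O(\xi^{-2})$ of them, so lemma 1 and proposition 1 hold in all of them with probability tending to one. Every pixel $p\in\mathcal U$ lies in the part $[-H,H]\times[H/2,H]$ of one of them.

By lemma 1(b) and (d), Prim's algorithm from $p$ reaches height $H^2-H$ before it approaches the boundary of that rectangle. Up to that time it agrees with Prim's algorithm in the whole image. Return to the original units and put $d=\xi H^2$, so that $d\to0$. By proposition 1, the pixel $p'$ that it reaches satisfies
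$$\left|p'-p-d\,\frac{\nabla f(p)}{|\nabla f(p)|}\right|\le\big(CK^{-1/3}+o(1)\big)\,d. \tag{10}$$
The whole exploration stays within $o(1)$ of $p$.

Restart at $p'$ and repeat. By (10), this is a perturbed Euler scheme for the unit gradient field, which is Lipschitz near $\mathcal U$. Gronwall's inequality shows that it follows any gradient arc of bounded length in the interior of $\mathcal U$ with error $O(K^{-1/3})+o(1)$. By (T3), the explorations form a connected subgraph of the MST. Taking $K$ large proves (a).

For (b), pixels of $M_i$ have the right label by definition. From any other point of $A_i$, a gradient arc without critical points leads into the interior of $M_i$, at positive distance from $\partial\Omega$ and from the other markers. By compactness, finitely many neighbourhoods of such arcs suffice for the given set. For large $K$, the first marker met by the successive explorations is therefore $M_i$. Until then, all their edges belong to the watershed forest, by (T3). So the starting pixel has label $i$. ∎

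### Proof of theorem 3

**(a)** Call an edge open if $W(e)\ge0$. This has probability $1/2+O(1/\sigma)=1/2+O(\varepsilon_{1/h})$. So (P4) gives crossing bounds at the scale of the whole image.

Choose a tube from $D$ to $M_2$ that avoids the other markers. Choose a disjoint annular tube that surrounds this tube and $M_2$, and leaves the other markers outside. With probability at least $c$, the first contains an open path from $D$ to $M_2$ and the second contains a dual circuit. By (T1), the forest path from a pixel of that open path uses only open edges. It cannot cross the circuit, so it ends in $M_2$.

**(b)** By the symmetries of the grid, assume $\partial_1f(x_0)>\partial_2f(x_0)>0$. The four edges at a pixel $p$ have weights
$$f(p)\pm\tfrac h2\,\partial_jf(p)+O(h^2+\sigma),\qquad j=1,2.$$
If $c$ is small, the heaviest edge at every pixel near $x_0$ is the one to its right, and this edge belongs to the forest. Each horizontal row therefore has a single label in a fixed neighbourhood of $x_0$. These rows cross the gradient line transversally. Two small closed discs on opposite sides of that line, at the same height, cannot both be labelled correctly. ∎

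## References

1. Aizenman, M., Burchard, A.: Hölder regularity and dimension bounds for random curves. Duke Mathematical Journal **99** (1999)
2. Arias-Castro, E., Qiao, W.: Clustering by hill-climbing: consistency results. arXiv:2202.09023 (2022)
3. Challa, A., Danda, S., Daya Sagar, B.S., Najman, L.: Power spectral clustering. Journal of Mathematical Imaging and Vision **62** (2020)
4. Couprie, C., Grady, L., Najman, L., Talbot, H.: Power watershed: a unifying graph-based optimization framework. IEEE Transactions on Pattern Analysis and Machine Intelligence **33**(7) (2011)
5. Cousty, J., Bertrand, G., Najman, L., Couprie, M.: Watershed cuts: minimum spanning forests and the drop of water principle. IEEE Transactions on Pattern Analysis and Machine Intelligence **31**(8) (2009)
6. Cousty, J., Najman, L., Perret, B., Santana Maia, D.: Playing with Kruskal: algorithms for flat and hierarchical watershed cuts. arXiv:2610.10012 (2026)
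7. Duminil-Copin, H., Kozlowski, K.K., Krachun, D., Manolescu, I., Oulamara, M.: Rotational invariance in critical planar lattice models. arXiv:2012.11672 (2020)
8. Garban, C., Pete, G., Schramm, O.: Pivotal, cluster, and interface measures for critical planar percolation. Journal of the American Mathematical Society **26** (2013)
9. Garban, C., Pete, G., Schramm, O.: The scaling limits of near-critical and dynamical percolation. Journal of the European Mathematical Society **20** (2018)
10. Garban, C., Pete, G., Schramm, O.: The scaling limits of the minimal spanning tree and invasion percolation in the plane. Annals of Probability **46** (2018)
11. Grimmett, G.: Percolation, 2nd edn. Springer (1999)
12. Kesten, H.: Scaling relations for 2D-percolation. Communications in Mathematical Physics **109** (1987)
13. Kesten, H., Sidoravicius, V., Zhang, Y.: Almost all words are seen in critical site percolation on the triangular lattice. Electronic Journal of Probability **3** (1998)
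14. Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge University Press (2017)
15. Meyer, F.: The steepest watershed: from graphs to images. arXiv:1204.2134 (2012)
16. Najman, L., Schmitt, M.: Watershed of a continuous function. Signal Processing **38** (1994)
17. Nolin, P.: Critical exponents of planar gradient percolation. Annals of Probability **36** (2008)
18. Nolin, P.: Near-critical percolation in two dimensions. Electronic Journal of Probability **13** (2008)
19. OpenAI: From critical crossings to quenched near-critical universality in Voronoi percolation. Preprint, github.com/openai/math (2026)
20. Schramm, O., Smirnov, S.: On the scaling limits of planar percolation. Annals of Probability **39** (2011)
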